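# Exact Recovery Implies Stable Recovery for Principal Component Pursuit with Arbitrary Linear Measurements

Claude

*Autonomous unpublished manuscript*

Principal component pursuit (PCP) and its variants are known to remove random gross errors exactly. Their behavior under noise has been studied separately, under extra hypotheses or with constants that grow with the dimension. We prove that exact recovery alone already implies stability. The result holds for every signal, every measurement operator, and every convex regularizer. At a point inside the region of exact recovery, arbitrary noise is amplified in the $\ell_1$ norm by at most a constant divided by the distance to the boundary of the region. The same argument gives a sharp phase transition without rotation invariance, and shows that the noiseless threshold bounds the statistical error for convex Lipschitz losses. For the strongly convex form of PCP with reduced linear measurements, we obtain dimension-free robustness and an order-optimal rule for the penalty parameter that uses only observed quantities.

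## 1. Introduction

Separating a low-rank matrix from gross errors is a basic task in video analysis, image alignment, and collaborative filtering. Candès et al. [1] proved that the convex program PCP does this exactly when a random constant fraction of the entries is corrupted. Exact recovery was then established for reduced linear measurements (PCP_RLM) [2], compressive measurements [3], dense errors [4], and missing entries [5].

Fast algorithms often solve a strongly convex version of the program, which remains exact when its parameter $\tau$ is large enough [6]. You, Wan, and Xu [7] used a restricted isometry estimate to express a sufficient $\tau$ through the observed data. They left the robustness of the solution as an open problem.

Robustness is less well understood than exactness even for ordinary PCP. Under the hypotheses of [1], the bound of Zhou et al. [8] for $n\times n$ matrices amplifies the noise by a factor of order $n$. Better bounds require a corruption fraction that decreases with the rank [9], bounded rank and condition number [10], or a known bound on the entries of the signal [11]. Sharp transitions, and stability up to the transition, are known for rotation-invariant models [12–15]. PCP is not such a model.

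We show that no model-specific analysis is needed. Among all Lipschitz perturbations with a given mean, gross errors with random signs are the worst. A program that corrects them is therefore stable under the others.

### 1.1. Contents and Notations

We write $\|X\|$, $\|X\|_*$, and $\|X\|_F$ for the operator, nuclear, and Euclidean norms. The norms $\|X\|_1$ and $\|X\|_\infty$ are entrywise. Matrices are $n\times n$ and are identified with vectors in $\mathbb R^N$, $N=n^2$; the general results hold for every $N$. The orthogonal projection onto a subspace or coordinate set $Q$ is $\mathscr P_Q$. The letters $c,C$ denote positive numerical constants, and $\sigma$ is a vector of independent uniform signs.

If $L_0=U\Sigma V^T$ has rank $r$, put $T=\{UA^T+BV^T\}$. We call $L_0$ *$\mu$-incoherent* if all rows of $U$ and $V$ have squared norm at most $\mu r/n$ and $\|UV^T\|_\infty\le\sqrt{\mu r}/n$. In that case $\|\mathscr P_Te_ie_j^T\|_F^2\le2\mu r/n$.

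A *random-sign corruption of density $\rho$* is a vector whose entries are independently positive, negative, or zero with probabilities $\rho/2$, $\rho/2$, and $1-\rho$. Its magnitudes are arbitrary. We always write $\eta=1-\rho$ and $\bar\eta=1-\bar\rho$.

### 1.2. Basic Problem and Main Result

The program studied in [7] is

$$
\begin{aligned}
&\text{minimize}\quad \|L\|_*+\lambda\|S\|_1+\frac1{2\tau}\|L\|_F^2+\frac1{2\tau}\|S\|_F^2\\
&\text{subject to}\quad \mathscr P_Q(L+S)=\mathscr P_QM .
\end{aligned}\tag{1}
$$

The case $\tau=\infty$ is PCP_RLM, for which the following is known.

**Theorem 1** (see [2]). *There are numerical constants $C_r,\rho_0>0$ with the following property. Fix $C_p>0$, and let $Q^\perp$ be a Haar-distributed subspace of dimension $p<C_pn$. Let $L_0$ be $\mu$-incoherent with $r<C_rn/(\mu\log^2n)$, and let $S_0$ be a random-sign corruption of density $\rho<\rho_0$. Then, with probability $1-O(n^{-c})$, the pair $(L_0,S_0)$ is the unique solution of (1) for $M=L_0+S_0$, $\lambda=n^{-1/2}$, and $\tau=\infty$.*

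We work in a more general setting. Let $f:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be any convex function, finite at the signal $X_0$. Let $O$ contain each index independently with probability $q\in(0,1]$. Consider

$$
\text{minimize}\quad F(X)=f(X)+\lambda\|\mathscr P_O(M-X)\|_1 .\tag{2}
$$

This includes the following programs.

- PCP_RLM with any subspace $Q$: take $q=1$, $X_0=L_0$, $S=M-X$, and $f(X)=\min\{\|L\|_*:\mathscr P_QL=\mathscr P_QX\}$.
- Robust matrix completion: take $f=\|\cdot\|_*$.
- Basis pursuit with any matrix $A$: take $q=1$, $X_0=0$, and $f$ the indicator function of $\ker A$.

Let $\pi(\lambda,\rho)$ be the probability that $X_0$ is a minimizer of (2) when $M-X_0$ is a random-sign corruption of density $\rho$, independent of $O$. Uniqueness is not required. Let

$$
w(H)=\inf_{t>0}\frac{f(X_0+tH)-f(X_0)}{t}
$$

be the directional derivative of $f$ at $X_0$.

Fix a reference point $(\bar\lambda,\bar\rho)$ with $\bar\pi=\pi(\bar\lambda,\bar\rho)>0$. Let $\kappa>0$ be any number such that

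$$
\|H\|_F\le\kappa\|H\|_1\quad\text{whenever}\quad w(H)\le\bar\lambda\|H\|_1 .\tag{3}
$$

The choice $\kappa=1$ is always valid. Our failure probabilities are

$$
\varepsilon(u)=\min\left\{\frac{2(1-\bar\pi)}{u},\ \frac1{\bar\pi}\exp\left(-\frac{u^2}{16\kappa^2}\right)\right\}.\tag{4}
$$

The first term involves only the probability of exact recovery. The following theorem is the main result.

**Theorem 2.** *Suppose that $\lambda>0$ and $\rho\in[0,1]$ satisfy*

$$
\Delta:=\min\{\bar\lambda-\lambda,\ \lambda\eta-\bar\lambda\bar\eta\}>0 .\tag{5}
$$

*Put $g=q\Delta/(2-q)$, and let $0\le\gamma<g$. Let the signs of the entries of $Z$ be independent of each other and of $O$, with $\mathbb P\{Z_i>0\}\le\rho/2$ and $\mathbb P\{Z_i<0\}\le\rho/2$. Then, with probability at least $1-\varepsilon((g-\gamma)/\bar\lambda)$, the following statements hold.*

*(a) For $M=X_0+Z$ and every $X$,*

$$
F(X)-F(X_0)\ge\gamma\|X-X_0\|_1 .\tag{6}
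$$

*(b) If $\gamma>0$, then for every $E\in\mathbb R^N$, every minimizer $\hat X$ for the data $M=X_0+Z+E$ obeys*

$$
\|\hat X-X_0\|_1\le\frac{2\lambda}{\gamma}\|\mathscr P_OE\|_1 .\tag{7}
$$

*It also obeys $\|\hat X-X_0\|_1\le(4\lambda/\gamma)\|\mathscr P_{O\setminus B}E\|_1$ for every set $B$ of at most $(\gamma/(4\lambda\kappa))^2$ indices.*

The noise $E$ may depend on $Z$ and $O$. The error is measured on all entries, including the corrupted and unobserved ones. A convenient choice of parameters is

$$
\lambda=(1-\beta)\bar\lambda,\qquad \rho=\bar\rho-2\beta,\qquad 0<\beta\le\bar\rho/2 .\tag{8}
$$

Then $\Delta=\beta\bar\lambda$, because $(1-\beta)\eta\ge\eta-\beta=\bar\eta+\beta$. For $q=1$ and $\gamma=g/2$, the noise is amplified by at most $4/\beta$, with probability at least $1-4(1-\bar\pi)/\beta$.

*Remark 3.* For $q=1$, both terms in (5) are sharp. Take $X_0=0$.

- If $f=\bar\lambda\|\cdot\|_1$, then $\bar\pi=1$, and the best $\gamma$ in (6) is $\bar\lambda-\lambda$ as soon as one entry is corrupted.
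- If $f$ is the indicator of the constant vectors, $N$ is even, $\bar\rho=1$, and $\bar\lambda=3\lambda$, then the best $\gamma$ for random-sign corruptions tends to $\lambda\eta=\Delta$.

The $\ell_1$ norm cannot be replaced by the Euclidean norm. Let $f$ be the indicator of the line through $a=(N/10,1,\dots,1)$. Then $\pi(\lambda,1/2)\to1$. However, $Z=0$ and $E=(0,1,\dots,1)$ give $\hat X=a$, a Euclidean amplification of at least $\sqrt N/10$.

The next theorem describes the boundary of the region of exact recovery. Define

$$
d(\lambda)=\sup_{\|H\|_1\le1}\{\lambda\langle\sigma,H\rangle-w(H)\}.
$$

For finite $f$, the minimax theorem shows that this is the $\ell_\infty$ distance from $\lambda\sigma$ to $\partial f(X_0)$.

**Theorem 4.** *Let $q=1$ and $0\le\delta<1$.*

*(a) (Sharp transition.) For $0<\beta\le\bar\rho/2$,*

$$
\pi(\bar\lambda,\bar\rho)\,\bigl[1-\pi\bigl((1-\beta)\bar\lambda,\ \bar\rho-2\beta\bigr)\bigr]\le e^{-\beta^2/(16\kappa^2)} .\tag{9}
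$$

*(b) (Converse of Theorem 2.) Let $0<\rho<1$ and $0<\gamma\le\lambda$. Suppose that (6) holds with probability at least $1-\delta$ for random-sign corruptions of density $\rho$. Put $\Delta'=\min\{\rho\gamma/10,\lambda\eta\}$, and define $(\lambda',\rho')$ by*

$$
\lambda'=\lambda+\Delta',\qquad \lambda'(1-\rho')=\lambda\eta-\Delta'.
$$

*Then $\pi(\lambda',\rho')\ge1-4\lambda\delta/\gamma$.*

*(c) (Location.) For $0<u\le\eta$,*

$$
\begin{aligned}
\pi(\lambda,\rho)\ge1-\delta\ &\Longrightarrow\ \mathbb P\{d((1-\eta)\lambda)\le(\eta+u)\lambda\}\ge1-2\delta/u,\\
\mathbb P\{d((1+\eta)\lambda)\le(\eta-u)\lambda\}\ge1-\delta\ &\Longrightarrow\ \pi(\lambda,\rho)\ge1-4\delta/u .
\end{aligned}
$$

By (a), the success probability rises from $\delta$ to $1-\delta$ within $\beta=4\kappa\sqrt{2\log(1/\delta)}$. By (b) and Theorem 2, when $\rho$ is bounded away from $0$ and $1$, the best constant $\gamma\le\lambda$ in (6) is comparable to the distance (5) to the boundary, in every instance. Part (c) gives a necessary condition and a sufficient condition that differ only by the factors $1\pm\eta$ and the slack $u$.

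*Remark 5.* For ordinary PCP, $w(H)=\langle UV^T,H\rangle+\|\mathscr P_{T^\perp}H\|_*$. Since $\|H\|_F\le\|\mathscr P_TH\|_F+\|\mathscr P_{T^\perp}H\|_*$, we may take

$$
\kappa=\sqrt{2\mu r/n}+\sqrt{\mu r}/n+\bar\lambda .
$$

Thus, for $\bar\lambda=o(1)$, every deterministic matrix with $\mu r=o(n)$ has a sharp transition.

For basis pursuit, $\lambda$ plays no role. If $A$ has unit columns and coherence $\nu$, then $\|H\|_\infty\le\nu\|H\|_1$ on $\ker A$, so $\kappa=\sqrt\nu$ is valid. Every such matrix therefore has a transition in $\rho$ of width $O(\sqrt\nu)$, and recovery is stable up to that transition.

The noiseless threshold also controls statistical error. Let $\omega(x)=x^2/2$ for $|x|\le1$, and $\omega(x)=|x|-1/2$ otherwise.

**Theorem 6.** *Let $q=1$ and $0<\bar\rho<1$. Let $\ell_1,\dots,\ell_N$ be independent random convex 1-Lipschitz functions on $\mathbb R$. Suppose that, for some $\alpha,t>0$ and all $i$ and $h$,*

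$$
\mathbb E\,[\ell_i(X_{0,i}+h)-\ell_i(X_{0,i})]\ge\alpha t\,\omega(h/t).\tag{10}
$$

*Put $\lambda=\bar\rho\bar\lambda/2$, and assume that $\theta:=12\bar\eta/(\alpha\bar\rho)\le1$. Then, with probability at least $1-\varepsilon(\bar\eta)$, every minimizer $\hat X$ of $f(X)+\lambda\sum_i\ell_i(X_i)$ obeys*

$$
\frac1N\|\hat X-X_0\|_1\le\theta t,\qquad
\frac1N\sum_i\omega\left(\frac{\hat X_i-X_{0,i}}t\right)\le\frac{\theta^2}3 .\tag{11}
$$

*Remark 7.* For $\ell_i(x)=|M_i-x|$, condition (10) holds if the noise has median zero and density at least $\alpha/(2t)$ on $[-t,t]$. No moments are needed. So a program that needs only a fraction $\bar\eta$ of clean entries reduces dense noise by a factor $O(\bar\eta/\alpha)$.

As an illustration, take ordinary PCP with $\lambda=c/\sqrt n$. With probability $1-O(n^{-10})$, the matrix $UV^T+\lambda\mathscr P_{T^\perp}\sigma$ is a subgradient at $L_0$, and Hoeffding's inequality gives

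$$
d(\lambda)\le\|UV^T\|_\infty+\lambda\|\mathscr P_T\sigma\|_\infty\le C\lambda\sqrt{\mu r\log n/n}.
$$

Theorems 4(c) and 6 then give (11) with $\theta=C\alpha^{-1}\sqrt{\mu r\log n/n}$, provided that $\theta\le1$.

We now return to (1). Theorem 2 controls the sparse component. To control $L$ along $Q^\perp$, let $D\ge1$ satisfy the one-sided restricted isometry inequality

$$
\|H\|_1\le D\left(\|X\|_1+\lambda^{-1}\bigl(\|L_0+H\|_*-\|L_0\|_*\bigr)_+\right)
\quad\text{whenever }\mathscr P_QH=\mathscr P_QX .\tag{12}
$$

This condition does not involve $S_0$. When $Q$ is the whole space, $D=1$.

**Theorem 8.** *Consider PCP_RLM with $Z=S_0$. Suppose that (6) holds with $0<\gamma\le\lambda$ and that (12) holds. For any $E$, let $(L_\tau,S_\tau)$ solve (1) with $M=L_0+S_0+E$. If*

$$
\tau\ge\frac{8D}{\gamma}\max\{\|L_\tau\|_\infty,\|S_\tau\|_\infty\},\tag{13}
$$

*then*

$$
\|L_\tau-L_0\|_1+\|S_\tau-S_0-E\|_1\le\frac{16D\lambda}{\gamma}\|E\|_1 .\tag{14}
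$$

*The same conclusion holds if $\tau\ge(8D/\gamma)\max\{\|L_0\|_\infty,\|S_0+E\|_\infty\}$.*

Condition (13) is checked on the computed solution, so one may double $\tau$ until it holds. By the last sentence of the theorem, the solutions stay bounded and this procedure stops. For $E=0$, it stops at the latest when $\tau\ge(8D/\gamma)\max\{\|L_0\|_\infty,\|S_0\|_\infty\}$.

**Corollary 9.** *Assume the hypotheses of Theorem 1, with $\rho$ fixed. Put $\beta=(\rho_0-\rho)/4$ and $\lambda=(1-\beta)/\sqrt n$. With probability $1-O(n^{-c})$, the following holds for all $E$ and all $\tau\le\infty$. If*

$$
\tau\ge C\beta^{-1}\sqrt n\,\max\{\|L_\tau\|_\infty,\|S_\tau\|_\infty\},
$$

*then*

$$
\|L_\tau-L_0\|_1+\|S_\tau-S_0\|_1\le C\beta^{-1}\|E\|_1 .
$$

### 1.3. Contributions and Organization

Theorem 2 turns any exact recovery theorem for a program of the form (2) under random-sign corruptions into a stability theorem. The price is a small decrease of $\lambda$ and $\rho$.

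Corollary 9 answers the robustness question of [7]. If the entries of $E$ have size $\epsilon$, the mean absolute error is $O(\epsilon)$, whereas the bound of [8] gives $O(n\epsilon)$. For data with entries of order one, the corollary also lowers the sufficient $\tau$ from the order $\|\mathscr P_QM\|_F/\lambda\asymp n^{3/2}$ of [7] to $\sqrt n$.

This order is optimal. Take $L_0=0$, the whole space for $Q$, and $S_0$ with $k\approx\rho n^2$ entries equal to $\pm1$. Exactness requires a multiplier $Y$ with $\|Y\|\le1$ and $|Y_{ij}|\ge1/\tau$ on the support of $S_0$. Hence $k/\tau^2\le\|Y\|_F^2\le n$.

Several earlier ideas are close to ours.

- Bazzi, Ghazi, and Urbanke [16] traded crossover probability for slack in a dual witness in LP decoding of binary codes. This is the closest precursor of Theorem 2 that we know.
- The bound $\rho/2$ for each sign appears in the derandomization argument of [1].
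- Theorem 4(a) is analogous to the threshold theorem for codes of Tillich and Zémor [17].
- Replacing one coordinate at a time is the method of the Ledoux–Talagrand contraction principle [18]. For sums with random coefficients, the symmetrization loss is removed in [19].
- The passage from linear growth to exact regularization and stability is standard [20, 21]. An $\ell_\infty$ scale for $\tau$ was obtained for sparse vectors under restricted isometry in [22].

The new ingredient is Lemma 10. It compares nonlinear random functions with the corruption process itself and loses no constant. Any loss would prevent us from using exact recovery as the only hypothesis.

Section 2 proves Theorem 2. Section 3 proves the remaining results, and Section 4 concludes.

## 2. The Proof of Theorem 2

For a real number $z$, let $\zeta_z(h)=\operatorname{sgn}(z)h$ if $z\ne0$, and let $\zeta_0(h)=-|h|$. Then $|z-h|-|z|\ge-\zeta_z(h)$, with equality for small $|h|$. Let $b_i$ be the indicator of $i\in O$. For $M=X_0+Z$, we get

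$$
F(X_0+H)-F(X_0)\ge w(H)-\lambda\sum_ib_i\zeta_{Z_i}(H_i),\tag{15}
$$

and the right side is the directional derivative of $F$.

Let $\xi_1,\dots,\xi_N$ be independent random functions, independent of $O$, equal to $h$, $-h$, and $-|h|$ with probabilities $\bar\rho/2$, $\bar\rho/2$, and $\bar\eta$. By convexity, $\bar\pi$ is the probability of the event

$$
\mathcal E=\Bigl\{\bar\lambda\sum_ib_i\xi_i(H_i)\le w(H)\ \text{ for all }H\Bigr\}.\tag{16}
$$

### 2.1. Bounding the Behavior of a Single Entry

Let $\varphi_1,\dots,\varphi_N$ be independent random 1-Lipschitz functions on $\mathbb R$, independent of $O$, with $\varphi_i(0)=0$. Let $s\in[0,1]$. We call the functions

$$
\Phi_i(h)=b_i\varphi_i(h)+(1-b_i)s|h|
$$

*admissible* if

$$
q\,\mathbb E\varphi_i(h)+2(1-q)s|h|\le-q\bar\eta|h|\quad\text{for all }i\text{ and }h .\tag{17}
$$

For $q=1$, this says only that $\mathbb E\varphi_i(h)\le\mathbb E\xi_i(h)$.

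**Lemma 10.** *Let $\mathcal A\subset\mathbb R\times\mathbb R^N$ be nonempty and bounded, and let $\Psi:\mathbb R\to\mathbb R$ be convex and nondecreasing. If the $\Phi_i$ are admissible, then*

$$
\mathbb E\,\Psi\Bigl(\sup_{(a,H)\in\mathcal A}\Bigl[a+\sum_i\Phi_i(H_i)\Bigr]\Bigr)
\le
\mathbb E\,\Psi\Bigl(\sup_{(a,H)\in\mathcal A}\Bigl[a+\sum_ib_i\xi_i(H_i)\Bigr]\Bigr).\tag{18}
$$

*Proof.* The suprema are measurable, since $\mathcal A$ has a countable dense subset. We replace $\Phi_i$ by $b_i\xi_i$ one index at a time, conditioning on the other coordinates and absorbing their terms into $a$. It therefore suffices to treat $N=1$.

For a function $\phi$, write $V(\phi)=\sup_{(a,h)\in\mathcal A}[a+\phi(h)]$. After translating $a$ and $\Psi$, we may assume that $V(-|h|)=0$ and $\Psi(0)=0$. Put

$$
A=V(h),\qquad B=V(-h),\qquad V_0=V(0).
$$

These numbers are nonnegative, and the right side of (18) equals

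$$
(1-q)\Psi(V_0)+\frac{q\bar\rho}2\bigl(\Psi(A)+\Psi(B)\bigr).\tag{19}
$$

If $(a,h)\in\mathcal A$ and $h\ge0$, then $a\le\min\{h,A-h\}$. The function $h+\varphi(h)$ is nondecreasing, and $A-h+\varphi(h)$ is nonincreasing. Hence

$$
a+\varphi(h)\le x:=A/2+\varphi(A/2)\in[0,A].
$$

In the same way, for $h\le0$,

$$
a+\varphi(h)\le y:=B/2+\varphi(-B/2)\in[0,B].
$$

Since $\Psi$ is convex and nonnegative on $[0,\infty)$,

$$
\Psi(V(\varphi))\le\Psi(x)+\Psi(y)\le\frac xA\Psi(A)+\frac yB\Psi(B).\tag{20}
$$

Here a term with zero denominator is read as zero.

For an unobserved entry, we have $V(s|h|)\le(1-s)V_0+s\max\{A,B\}$. Therefore

$$
\Psi(V(s|h|))\le\Psi(V_0)+s\bigl(\Psi(A)+\Psi(B)\bigr).\tag{21}
$$

Average (20) and (21) with weights $q$ and $1-q$, and take expectations. If $A>0$, then by (17) at $h=A/2$, the coefficient of $\Psi(A)$ is

$$
\frac q2+\frac{q\,\mathbb E\varphi(A/2)}A+(1-q)s\le\frac q2-\frac{q\bar\eta}2=\frac{q\bar\rho}2 .
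$$

The same bound holds for the coefficient of $\Psi(B)$. The result is at most (19). $\square$

### 2.2. Bounding the Behavior of the Objective

*Talagrand's Inequality [23].* Let $\mathcal E$ be an event in a finite product probability space. Define

$$
d_T(x,\mathcal E)=\sup_{v\ge0,\ \|v\|_F\le1}\ \inf_{y\in\mathcal E}\ \sum_iv_i\mathbf 1\{x_i\ne y_i\}.
$$

Then $\mathbb E\exp(d_T^2/4)\le1/\mathbb P(\mathcal E)$.

**Lemma 11.** *Let $w$ be any positively homogeneous extended-real function with $w(0)=0$. Suppose that (16) has probability $\bar\pi>0$ and that (3) holds. Let the $\Phi_i$ be admissible, and let $u,R>0$. Then, with probability at least $1-\varepsilon(u)$,*

$$
\bar\lambda\sum_i\Phi_i(H_i)\le w(H)+u\bar\lambda R\quad\text{whenever }\|H\|_1\le R .\tag{22}
$$

*If the $\Phi_i$ are positively homogeneous, then on the same event*

$$
\bar\lambda\sum_i\Phi_i(H_i)\le w(H)+u\bar\lambda\|H\|_1\quad\text{for all }H .\tag{23}
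$$

*Proof.* Since $\mathcal E$ is nonempty, $w(H)\ge-\bar\lambda\|H\|_1$. Since $|\Phi_i(h)|\le|h|$, inequality (22) is automatic when $w(H)>\bar\lambda\|H\|_1$. We therefore use the bounded set

$$
\mathcal A=\{(-w(H)/\bar\lambda,\ H):\ \|H\|_1\le R,\ w(H)\le\bar\lambda\|H\|_1\}.
$$

Let $RY'$ and $RY$ be the suprema on the left and right of (18). Both are nonnegative because $0\in\mathcal A$. We must bound $\mathbb P\{Y'>u\}$.

We have $Y\le2$ always, and $Y=0$ on $\mathcal E$. Lemma 10 gives

$$
\mathbb EY'\le\mathbb EY\le2(1-\bar\pi).
$$

Next, regard $x=(b_i\xi_i)_i$ as a point in a product of four-point spaces. For $(a,H)\in\mathcal A$ and $y\in\mathcal E$, we have $a+\sum_iy_i(H_i)\le0$. Thus

$$
a+\sum_ix_i(H_i)\le2\sum_i|H_i|\mathbf 1\{x_i\ne y_i\}.
$$

Take the infimum over $y$ and use $\|H\|_F\le\kappa R$. This gives $Y\le2\kappa\,d_T(x,\mathcal E)$. Lemma 10 with a convex exponential function and Talagrand's inequality now yield

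$$
\mathbb E\exp\bigl(Y'^2/(16\kappa^2)\bigr)\le\mathbb E\exp\bigl(Y^2/(16\kappa^2)\bigr)\le1/\bar\pi .
$$

Markov's inequality gives both terms of (4). Finally, (23) follows by rescaling $H$ to have norm $R$. $\square$

*Proof of Theorem 2.* For $h>0$,

$$
\mathbb E\zeta_{Z_i}(h)=(2\mathbb P\{Z_i>0\}-1)h\le-\eta h .
$$

The case $h<0$ is symmetric, so $\mathbb E\zeta_{Z_i}(h)\le-\eta|h|$. Take

$$
\varphi_i(h)=\frac{\lambda\zeta_{Z_i}(h)+g|h|}{\bar\lambda},\qquad s=\frac g{\bar\lambda}.
$$

These functions are 1-Lipschitz because $\lambda+g\le\bar\lambda$. Condition (17) holds because

$$
q(-\lambda\eta+g)+2(1-q)g=-q\lambda\eta+q\Delta\le-q\bar\lambda\bar\eta .
$$

Moreover, $\bar\lambda\Phi_i(h)=\lambda b_i\zeta_{Z_i}(h)+g|h|$. Inequality (23) with $u=(g-\gamma)/\bar\lambda$ therefore reads

$$
w(H)-\lambda\sum_ib_i\zeta_{Z_i}(H_i)\ge\gamma\|H\|_1 .
$$

Together with (15), this proves (a).

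For (b), put $H=\hat X-X_0$. Replacing $z$ by $z+e$ changes $|z-h|-|z|$ by at most $2\min\{|e|,|h|\}$. The optimality of $\hat X$ and (a) give

$$
\gamma\|H\|_1\le2\lambda\sum_{i\in O}\min\{|E_i|,|H_i|\},\tag{24}
$$

which implies (7).

Optimality also gives $w(H)\le f(\hat X)-f(X_0)\le\lambda\|H\|_1$, so (3) applies to $H$. The indices in $B$ thus contribute at most

$$
2\lambda\sqrt{|B|}\,\kappa\|H\|_1\le\frac\gamma2\|H\|_1
$$

to the right side of (24). Moving this term to the left proves the last assertion. $\square$

## 3. The Proofs of Theorems 4, 6, and 8

Throughout this section $q=1$, so $\Phi_i=\varphi_i$.

### 3.1. Bounding the Behavior of $\pi(\lambda,\rho)$

*Proof of Theorem 4.* (a) Apply Theorem 2 with the parameters (8) and $\gamma=0$, using the second term of (4).

(b) By hypothesis, the event (16) for the function $w-\gamma\|\cdot\|_1$ and the reference point $(\lambda,\rho)$ has probability at least $1-\delta$. Let $Z$ be a random-sign corruption of density $\rho'$, and note that $\rho'\ge\rho$. Put $k=2\Delta'/\rho\le\lambda$ and

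$$
\varphi_i(h)=\frac{(\lambda-k)\zeta_{Z_i}(h)-k|h|}{\lambda}.
$$

These functions are 1-Lipschitz. They are admissible at $(\lambda,\rho)$ because

$$
(\lambda-k)(1-\rho')+k=\lambda(1-\rho')+k\rho'\ge\lambda\eta-2\Delta'+k\rho=\lambda\eta .
$$

Apply (23) with $u=\gamma/(2\lambda)$. With probability at least $1-4\lambda\delta/\gamma$,

$$
(\lambda-k)\sum_i\zeta_{Z_i}(H_i)\le w(H)+(k-\gamma/2)\|H\|_1\quad\text{for all }H .
$$

Replacing $\lambda-k$ by $\lambda'$ increases the left side by at most $(\Delta'+k)\|H\|_1$. Since $\Delta'+2k\le5\Delta'/\rho\le\gamma/2$, we obtain $\lambda'\sum_i\zeta_{Z_i}(H_i)\le w(H)$. This is exact recovery at $(\lambda',\rho')$.

(c) For the first implication, use $(\lambda,\rho)$ as the reference point. The functions $\varphi_i(h)=\rho\sigma_ih-\eta|h|$ are admissible. With probability at least $1-2\delta/u$, inequality (23) gives

$$
\rho\lambda\langle\sigma,H\rangle-w(H)\le(\eta+u)\lambda\|H\|_1\quad\text{for all }H,
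$$

as required.

For the second implication, put $\gamma=(\eta-u)\lambda$ and $\tilde f=f+\gamma\|\cdot-X_0\|_1$. The hypothesis says that $\tilde f$ has success probability at least $1-\delta$ at $(\bar\lambda,\bar\rho)=((1+\eta)\lambda,1)$. Here $g=\Delta=\eta\lambda$. By Theorem 2, inequality (6) holds for $\tilde f$ with probability at least $1-2\delta(1+\eta)/u\ge1-4\delta/u$. Subtracting $\gamma\|X-X_0\|_1$ from both sides shows that $X_0$ minimizes the original objective. $\square$

### 3.2. Bounding the Behavior of a Lipschitz Loss

*Proof of Theorem 6.* Write $\delta_i(h)=\ell_i(X_{0,i}+h)-\ell_i(X_{0,i})$, and take

$$
\varphi_i(h)=\frac{\bar\rho}2\bigl(\mathbb E\delta_i(h)-\delta_i(h)\bigr)-\bar\eta|h| .
$$

The Lipschitz constant is at most $\bar\rho+\bar\eta=1$, and the mean is $-\bar\eta|h|$. So these functions are admissible.

Let $G(H)=f(X_0+H)-f(X_0)+\lambda\sum_i\delta_i(H_i)$, and put $R=\theta tN$. Apply (22) with $u=\bar\eta$. With probability at least $1-\varepsilon(\bar\eta)$, every $H$ with $\|H\|_1\le R$ satisfies

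$$
G(H)\ge\lambda\sum_i\mathbb E\delta_i(H_i)-2\bar\lambda\bar\eta R
\ge\lambda\alpha t\Bigl(\sum_i\omega(H_i/t)-\frac{\theta^2N}3\Bigr).\tag{25}
$$

In the second inequality we used (10) and $2\bar\lambda\bar\eta=\lambda\alpha\theta/3$.

If $\|H\|_1=R$, Jensen's inequality gives $\sum_i\omega(H_i/t)\ge N\theta^2/2$, so $G(H)>0$. Since $G$ is convex and $G(0)=0$, it is also positive for $\|H\|_1>R$. Every minimizer has $G\le0$ and therefore lies in the ball. This is the first bound in (11), and (25) gives the second. $\square$

### 3.3. Bounding the Behavior of the Strongly Convex Program

*Proof of Theorem 8.* Write $x=(L,S)$, $x_0=(L_0,S_0)$, and $J(x)=\|L\|_*+\lambda\|S\|_1$. Taking $X=0$ in (12) shows that $f(L_0)=\|L_0\|_*$.

Let $x=x_0+(H_L,H_S)$ be feasible for the noiseless data, and put $e=J(x)-J(x_0)$. Since $J(x)\ge F(L_0-H_S)$, inequality (6) gives $e\ge\gamma\|H_S\|_1$. Also,

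$$
\|L_0+H_L\|_*-\|L_0\|_*\le e+\lambda\|H_S\|_1 .
$$

Applying (12) with $H=H_L$ and $X=-H_S$, we obtain

$$
\|x-x_0\|_1\le(2D+1)\|H_S\|_1+\frac{De}\lambda\le\frac{4D}\gamma\,e .\tag{26}
$$

Now put $x'=(L_0,S_0+E)$ and $x_\tau=(L_\tau,S_\tau)$. The pair $x_\tau-(0,E)$ is feasible for the noiseless data. By (26) and the triangle inequality,

$$
J(x_\tau)-J(x')\ge\frac\gamma{4D}\|x_\tau-x'\|_1-2\lambda\|E\|_1 .\tag{27}
$$

On the other hand, $x'$ is feasible for the noisy data, so the optimality of $x_\tau$ gives

$$
J(x_\tau)-J(x')\le\frac1\tau\langle x_\tau,x'-x_\tau\rangle\le\frac1\tau\langle x',x'-x_\tau\rangle .
$$

Under either hypothesis on $\tau$, it follows that $J(x_\tau)-J(x')\le\frac{\gamma}{8D}\|x_\tau-x'\|_1$. Combining this with (27) proves (14). $\square$

### 3.4. Bounding the Behavior of $\mathscr P_Q$

*Dvoretzky–Milman Theorem [24].* Suppose that a norm on $\mathbb R^N$ has mean $m$ and maximum $b$ on the unit sphere. Let $p\le cN(m/b)^2$. With probability at least $1-Ce^{-cN(m/b)^2}$, the norm is at least $m/2$ on the unit sphere of a Haar-distributed subspace of dimension $p$.

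**Lemma 12.** *Let $L_0$ be $\mu$-incoherent with $\mu r\log n\le cn$ and $n\ge2$. Let $Q^\perp$ be Haar-distributed of dimension $p\le cn^2$. With probability at least $1-Ce^{-cn^2}$, inequality (12) holds with a numerical constant $D$ for every $\lambda\le n^{-1/2}$.*

*Proof.* Define the seminorm

$$
\mathcal N(z)=\inf_A\bigl\{\|z-A\|_1+\sqrt n\,\|\mathscr P_{T^\perp}A\|_*\bigr\}.
$$

Taking $A=0$ shows that $\mathcal N(z)\le n\|z\|_F$.

By Hoeffding's inequality,

$$
\mathbb P\{\|\mathscr P_T\sigma\|_\infty>1/2\}\le2n^2e^{-n/(16\mu r)}\le1/4 .
$$

Also, $\|\sigma\|\le C_0\sqrt n$ with probability at least $3/4$, for a numerical constant $C_0\ge2$ [25]. When both bounds hold, $W=\mathscr P_{T^\perp}\sigma$ satisfies $\|W\|_\infty\le C_0$ and $\|W\|\le C_0\sqrt n$. Hence, for every $A$,

$$
\frac{n^2}2\le\langle W,\sigma\rangle=\langle W,\sigma-A\rangle+\langle W,\mathscr P_{T^\perp}A\rangle
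\le C_0\bigl(\|\sigma-A\|_1+\sqrt n\,\|\mathscr P_{T^\perp}A\|_*\bigr).
$$

Thus $\mathbb E\mathcal N(\sigma)\ge n^2/(4C_0)$.

Let $\Gamma$ be a standard Gaussian matrix. Conditioning on its signs and using Jensen's inequality gives $\mathbb E\mathcal N(\Gamma)\ge\sqrt{2/\pi}\,\mathbb E\mathcal N(\sigma)$. Since $\mathbb E\|\Gamma\|_F\le n$, the spherical mean of $\mathcal N$ is at least $4c_1n$ for a numerical constant $c_1>0$. Apply the Dvoretzky–Milman theorem to the norm $\mathcal N+c_1n\|\cdot\|_F$. With the stated probability,

$$
\mathcal N(z)\ge c_1n\|z\|_F\ge c_1\|z\|_1\quad\text{for all }z\in Q^\perp .
$$

If $\mathscr P_QH=\mathscr P_QX$, take $z=H-X$ and $A=H$ to get

$$
c_1\|H-X\|_1\le\|X\|_1+\sqrt n\,\|\mathscr P_{T^\perp}H\|_* .
$$

The subgradient inequality for the nuclear norm gives

$$
\sqrt n\,\|\mathscr P_{T^\perp}H\|_*\le\sqrt n\,\bigl(\|L_0+H\|_*-\|L_0\|_*\bigr)_++\sqrt{\mu r/n}\,\|H\|_1 .
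$$

For $c$ small enough, $\sqrt{\mu r/n}\le c_1/2$. The last two displays then imply (12) with $D=2(1+c_1)/c_1$. $\square$

*Proof of Corollary 9.* Take $\bar\lambda=n^{-1/2}$ and $\bar\rho=\rho+2\beta<\rho_0$. Conditionally on $Q$, Theorem 2 gives (6) with $\gamma=\beta/(2\sqrt n)$, except with probability at most $4(1-\bar\pi(Q))/\beta$. This bound is trivially valid also when $\bar\pi(Q)=0$. By Theorem 1, its average over $Q$ is $O(n^{-c})$.

Lemma 12 applies for large $n$. Theorem 8 and the triangle inequality complete the proof. $\square$

## 4. Conclusion

For convex programs with an $\ell_1$ error term, correcting random gross errors is the only property that has to be verified. It implies linear growth of the objective, dimension-free stability under arbitrary noise, and error rates for Lipschitz losses. When $\kappa$ is small, the phase transition is also sharp. For PCP with reduced linear measurements, this settles the robustness of the strongly convex program in the $\ell_1$ norm and gives a checkable choice of $\tau$ of optimal order.

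Two questions remain. Theorem 4(c) locates the transition closely only when most entries are corrupted, and a comparable description for small $\rho$ is missing. It would also be useful to find the extremal corruption law for complex or block-valued entries, and for supports with dependent entries.

## References

[1] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *Journal of the ACM*, vol. 58, no. 3, 2011.

[2] A. Ganesh, K. Min, J. Wright, and Y. Ma, "Principal component pursuit with reduced linear measurements," in *Proceedings of ISIT*, 2012, arXiv:1202.6445.

[3] J. Wright, A. Ganesh, K. Min, and Y. Ma, "Compressive principal component pursuit," *Information and Inference*, vol. 2, 2013.

[4] A. Ganesh, J. Wright, X. Li, E. J. Candès, and Y. Ma, "Dense error correction for low-rank matrices via principal component pursuit," in *Proceedings of ISIT*, 2010.

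[5] X. Li, "Compressed sensing and matrix completion with constant proportion of corruptions," *Constructive Approximation*, vol. 37, 2013.

[6] H. Zhang, J.-F. Cai, L. Cheng, and J. Zhu, "Strongly convex programming for exact matrix completion and robust principal component analysis," *Inverse Problems and Imaging*, vol. 6, no. 2, 2012.

[7] Q. You, Q. Wan, and H. Xu, "Restricted isometry property of principal component pursuit with reduced linear measurements," *Journal of Applied Mathematics*, 2013.

[8] Z. Zhou, X. Li, J. Wright, E. J. Candès, and Y. Ma, "Stable principal component pursuit," in *Proceedings of ISIT*, 2010.

[9] D. Hsu, S. M. Kakade, and T. Zhang, "Robust matrix decomposition with sparse corruptions," *IEEE Transactions on Information Theory*, vol. 57, 2011.

[10] Y. Chen, J. Fan, C. Ma, and Y. Yan, "Bridging convex and nonconvex optimization in robust PCA: noise, outliers and missing data," *The Annals of Statistics*, vol. 49, 2021.

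[11] T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer, and S. Tiegel, "Consistent estimation for PCA and sparse regression with oblivious outliers," arXiv:2111.02966, 2021.

[12] M. B. McCoy and J. A. Tropp, "Sharp recovery bounds for convex demixing, with applications," *Foundations of Computational Mathematics*, vol. 14, 2014.

[13] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: phase transitions in convex programs with random data," *Information and Inference*, vol. 3, 2014.

[14] D. L. Donoho, A. Maleki, and A. Montanari, "The noise-sensitivity phase transition in compressed sensing," *IEEE Transactions on Information Theory*, vol. 57, 2011.

[15] W. Xu and B. Hassibi, "Precise stability phase transitions for $\ell_1$ minimization: a unified geometric framework," *IEEE Transactions on Information Theory*, vol. 57, 2011.

[16] L. Bazzi, B. Ghazi, and R. Urbanke, "Linear programming decoding of spatially coupled codes," *IEEE Transactions on Information Theory*, vol. 60, 2014.

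[17] J.-P. Tillich and G. Zémor, "Discrete isoperimetric inequalities and the probability of a decoding error," *Combinatorics, Probability and Computing*, vol. 9, 2000.

[18] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[19] E. M. Khribch and B.-E. Chérief-Abdellatif, "Convex order under a tail envelope," arXiv:2612.04017, 2026.

[20] M. P. Friedlander and P. Tseng, "Exact regularization of convex programs," *SIAM Journal on Optimization*, vol. 18, 2007.

[21] L. Ding and A. L. Wang, "Sharpness and well-conditioning of nonsmooth convex formulations in statistical signal recovery," arXiv:2307.06873, 2023.

[22] M.-J. Lai and W. Yin, "Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm," *SIAM Journal on Imaging Sciences*, vol. 6, 2013.

[23] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publications Mathématiques de l'IHÉS*, vol. 81, 1995.

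[24] V. D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*, Springer, 1986.

[25] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
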